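\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\avg}{avg}

\begin{document}
\title{The Second-Order Condition for Weak Quasi-Convexity: Counterexamples and an Optimal Converse for Connected Sublevel Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we determine how much of a converse is true for the second-order necessary condition for weak quasi-convexity due to Dey and Reich. The condition says that the Hessian is at least $-\rho$ in directions orthogonal to the gradient. We consider twice continuously differentiable functions with connected strict sublevel sets on a bounded open convex subset of $\R^n$, $n\geq2$, of diameter $D$. On every such domain we construct examples showing that the condition implies no bound on the weak quasi-convexity modulus, and none on the uniform distance to the quasi-convex functions. Nevertheless, we prove that the difference between the function and its quasi-convex envelope is exponentially integrable at the scale $\rho D^2$. This needs no bound on the function or its derivatives. The worst-case $L^p$ distance to the quasi-convex functions is of exact order $p\rho$ for $1\leq p<\infty$, with constants depending only on the domain. For $L$-Lipschitz functions in the same class, the worst-case uniform distance is asymptotic to $\frac{\rho D^2}{2\pi^2}\log\frac{L}{\rho}$ as $L/\rho\to\infty$. Finally, an example shows that connectedness cannot be replaced by the absence of critical points.
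\end{abstract}

\section{Introduction}

\subsection{Background and motivation}
Second-order tests for quasi-convexity go back to Arrow and Enthoven \cite{AE}. A $\mathcal C^2$ function without critical points on an open convex set is quasi-convex exactly when its Hessian is positive semidefinite on the orthogonal complement of its gradient (see \cite{Cr,Ot}). It is natural to ask what remains of this criterion when the test is passed only approximately.

Dey and Reich \cite{DR} call $f$ \emph{$\rho$-weakly quasi-convex} on a convex set $C$ if
\[
f(\lambda y+(1-\lambda)x)\leq\max\{f(x),f(y)\}+\frac\rho2\lambda(1-\lambda)\|y-x\|^2
\]
for all $x,y\in C$ and $\lambda\in[0,1]$. They prove in \cite[Corollary 3.1]{DR} that, when $C$ is open, such a function of class $\mathcal C^2$ satisfies
\begin{equation}\tag{$H_\rho$}
\langle\nabla f(x),d\rangle=0\ \Longrightarrow\ \langle\nabla^2f(x)d,d\rangle\geq-\rho\|d\|^2\qquad(x\in C,\ d\in\R^n).
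\end{equation}
Using the function $x_1+\log\cos x_2$, they show that $(H_\rho)$ implies weak quasi-convexity neither with modulus $\rho$ nor with modulus $3\rho/2$ \cite[Section 3.3]{DR}. This leaves open whether a larger modulus works and, if not, what global information $(H_\rho)$ carries. For related converse questions about first-order conditions for strong quasi-convexity, see \cite{BN}.

The closest earlier work comes from partial differential equations. Barron, Goebel and Jensen \cite{BGJ} studied the operator in $(H_\rho)$ and proved comparison principles for it. The same operator governs the curvature motion of curves in $\R^n$ \cite{AS} and the minimum curvature flow of Larsson and Ruf \cite{LR}. Indeed, the level curves of $x_1+\log\cos x_2$ form the translating solution of the curve shortening flow. Kohn and Serfaty \cite{KS} treated motion by the positive part of the curvature, and Misu \cite{Mi} proved convergence to a convex hull for planar flows with obstacles. Convergence of suitable planar curves with fixed endpoints to a segment is due to Huisken \cite{Hu}; see also \cite{ALT}. We borrow from these works the idea of moving a curve by its curvature. To our knowledge, no bound on the distance from a function satisfying $(H_\rho)$ to the quasi-convex functions has been published.

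\subsection{Our contributions}
Let $C\subset\R^n$, $n\geq2$, be a nonempty, bounded, open and convex set of diameter $D$, and let $\rho>0$. Let $\F_\rho(C)$ be the class of $\mathcal C^2$ functions on $C$ which satisfy $(H_\rho)$ and whose strict sublevel sets $\{f<t\}$ are all connected or empty.

\begin{enumerate}
\item We show that no modulus works. For all $\mu,L>0$, some $L$-Lipschitz function in $\F_\rho(C)$ is not $\mu$-weakly quasi-convex, although all its critical points are global minimizers (Corollary \ref{cor:nomod}).

\item Our main result is a converse in the form of the John--Nirenberg inequality \cite{JN}. If $f\in\F_\rho(C)$ has quasi-convex envelope $q$, then
\[
|\{f-q>T\}|\leq c\,|C|\,e^{-T/(c\rho D^2)}\qquad(T\geq0),
\]
where $c$ depends only on $n$ (Theorem \ref{thm:main}). The key estimate is that the volume which a sublevel set lacks from its convex hull is halved when the level rises by a dimensional multiple of $\rho D^2$, however small that volume is.

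\item We show that exponential integrability cannot be improved. On every $C$, the worst-case $L^p$ distance from $\F_\rho(C)$ to the quasi-convex functions has exact order $p\rho$ for $1\leq p<\infty$, and it is infinite for $p=\infty$ (Corollary \ref{cor:Lp}).

\item For $L$-Lipschitz functions in $\F_\rho(C)$, the worst-case uniform distance is $(1+o(1))\frac{\rho D^2}{2\pi^2}\log\frac L\rho$ as $L/\rho\to\infty$. The upper bound does not depend on the dimension (Theorem \ref{thm:Lip}).

\item We show that the classical assumption $\nabla f\neq0$ cannot take the place of connectedness, even for $L^1$ convergence as $\rho\to0$ (Example \ref{ex:conn}).
\end{enumerate}

\subsection{Notations}
The symbols $C$, $D$ and $\rho$ keep the meaning given above. We write $B(x,r)$ for an open Euclidean ball, $|A|$ for Lebesgue measure, $d_H$ for the Hausdorff distance, and $a_+=\max\{a,0\}$. The mean over a simplex $F$ with respect to its uniform measure is $\avg_F$. The letter $c$ denotes positive constants depending only on $n$, which may change from line to line. Norms $\|\cdot\|_p$ refer to the uniform probability measure on $C$, and
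\[
\dist_p(f)=\inf\{\|f-g\|_p\mid g:C\to\R\text{ is quasi-convex}\}.
\]
Quasi-convex functions are Lebesgue measurable because convex sets are. We let $E_p(C,\rho)$ be the supremum of $\dist_p(f)$ over $\F_\rho(C)$, and $E_\infty(C,\rho,L)$ the supremum of $\dist_\infty(f)$ over its $L$-Lipschitz members.

\subsection{The organization of this paper}
Section \ref{sec:pre} collects elementary tools. Section \ref{sec:low} contains the counterexamples and lower bounds, and Section \ref{sec:up} the matching upper bounds. Section \ref{sec:opt} applies them to approximate solution sets, and Section \ref{sec:end} concludes.

\section{Preliminaries}\label{sec:pre}

\begin{definition}
For $f:C\to\R$, put $K_t=\conv\{f<t\}$. The quasi-convex envelope of $f$ is $q(x)=\inf\{t\mid x\in K_t\}$.
\end{definition}

We have $q\leq f$, and the sets $\{q<t\}=K_t$ are convex. Remark \ref{rem:finite} shows that $q$ is finite when $f\in\F_\rho(C)$.

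\begin{remark}\label{rem:scale}
Suppose that $f$ satisfies $(H_\rho)$ and $\sigma>0$. Then $\sigma f$ satisfies $(H_{\sigma\rho})$ and $\sigma^2f(\cdot/\sigma)$ satisfies $(H_\rho)$. If $\Psi$ is affine with linear part $M$, then $f\circ\Psi$ satisfies $(H_{\rho\|M\|^2})$.
\end{remark}

\begin{lemma}[John \cite{Jo}]\label{lem:John}
For every nonempty bounded open convex $K\subset\R^n$ there is an invertible affine map $\Psi$ with $B(0,1)\subset\Psi^{-1}(K)\subset B(0,n)$.
\end{lemma}

Condition $(H_\rho)$ yields a first-order inequality between nearby points.

\begin{lemma}\label{lem:local}
Let $f\in\mathcal C^2(C)$ satisfy $(H_\rho)$, let $K\subset C$ be compact and convex, and let $\rho'>\rho$. There is $h>0$ such that, for $x,y\in K$ with $\|y-x\|\leq h$,
\[
f(y)\leq f(x)\ \Longrightarrow\ \langle\nabla f(x),y-x\rangle\leq\frac{\rho'}2\|y-x\|^2.
\]
\end{lemma}

\begin{proof}
Otherwise there are violating pairs $x_j$, $y_j=x_j+h_jd_j$ with $h_j\downarrow0$, $x_j\to x\in K$ and unit vectors $d_j\to d$. Taylor's formula gives
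\[
\frac{\rho'}2h_j<\langle\nabla f(x_j),d_j\rangle\leq-\frac{h_j}2\big(\langle\nabla^2f(x)d,d\rangle+o(1)\big).
\]
Hence $\langle\nabla f(x),d\rangle=0$ and $\langle\nabla^2f(x)d,d\rangle\leq-\rho'$, which contradicts $(H_\rho)$.
\end{proof}

\section{Counterexamples and lower bounds}\label{sec:low}

\subsection{A construction on every domain}
We begin with a model of the singularity that $(H_\rho)$ permits.

\begin{example}
Let $C=\{(s,y)\mid |s|<\pi/2,\ 0<y<\cos s\}$ and $f(s,y)=\log\cos s-\log y$. If $d=(d_1,d_2)$ is orthogonal to $\nabla f$, then $d_2/y=-d_1\tan s$, so
\[
\langle\nabla^2f\,d,d\rangle=-d_1^2\sec^2s+d_2^2/y^2=-d_1^2.
\]
For $t>0$ the set $\{f<t\}=\{e^{-t}\cos s<y<\cos s\}$ is connected, and for $t\leq0$ it is empty. Thus $f\in\F_1(C)$. Since $f\to0$ at both ends of every horizontal chord of $C$, we have $q=0$. Therefore $|\{f-q>T\}|=e^{-T}|C|$ for all $T\geq0$.
\end{example}

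The next result places a truncated copy of this singularity along an almost longest chord of an arbitrary domain. The nonconvex sublevel sets are dumbbells whose necks fill up exponentially slowly.

\begin{theorem}\label{thm:ex}
Let $0<\ell<D$. There are $\kappa,T_0>0$ and a compact convex set $Z\subset C$, depending only on $C$ and $\ell$, with the following property. For all $\rho>0$ and $T\geq T_0$ there is a coercive $f\in\mathcal C^\infty(\R^n)$ such that
\begin{enumerate}
\item[(i)] $f$ satisfies $(H_\rho)$ on $\R^n$ and is $\kappa\rho e^T$-Lipschitz;
\item[(ii)] every critical point of $f$ is a global minimizer;
\item[(iii)] every set $\{f<t\}$ is convex or is a connected subset of $Z$, so $f|_C\in\F_\rho(C)$;
\item[(iv)] there are $x_\pm\in Z$ with $\|x_+-x_-\|\geq\ell$ whose midpoint $z$ satisfies
\[
f(z)-\max\{f(x_-),f(x_+)\}\geq\frac{\rho\ell^2}{\pi^2}(T-3\log T).
\]
\end{enumerate}
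\end{theorem}

\begin{proof}
Choose $\eta\in(0,\ell/2)$ and Euclidean coordinates $x=(s,y)\in\R\times\R^{n-1}$ such that
\[
Z=\{|s|\leq\ell/2+2\eta,\ \|y\|\leq\eta\}\subset C.
\]
Put $\omega=\pi/\ell$ and $s_0=\ell/2+\eta$. Extend $\cos\omega s$ by zero outside $[-\ell/2,\ell/2]$, and convolve it with a smooth probability density supported in $[-\eta,\eta]$. Both corners of the extension are convex, so the resulting function $\phi$ satisfies
\[
0\leq\phi\leq1,\qquad\phi(0)>0,\qquad\phi(s)=0\ \text{ for }|s|\geq s_0,\qquad\phi''\geq-\omega^2\phi.
\]
Let $\psi\geq0$ be a smooth, even, convex and Lipschitz function which vanishes exactly on $[-s_0,s_0]$. Define
\[
V(x)=\psi(s)+\sqrt{1+\|y\|^2}-1,
\]
and fix $\delta>0$ with $\{V\leq2\delta\}\subset Z$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\varepsilon=e^{-T}$, with $T$ so large that $\varepsilon(T+1)\leq\delta$, and define
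\begin{gather*}
a(t)=\delta e^{-t}\chi(t)\big(1-\chi(t-T)\big),\qquad b(t)=\varepsilon t+\delta\chi(t),\\
G(x,t)=V(x)+a(t)\phi(s)-b(t).
\end{gather*}
Since $a'\leq-a+\delta\chi'$, we have
\begin{equation}\label{eq:Gt}
-\partial_tG=\varepsilon+\delta\chi'-a'\phi\geq\varepsilon+a\phi.
\end{equation}
Also $G(x,0)=V(x)\geq0$. Hence $G(x,u(x))=0$ defines a smooth function $u\geq0$ on $\R^n$, which vanishes exactly where $V$ does. It is coercive because $V\leq b(u)$. We take $f=\rho u/\omega^2$.

\emph{(i)} We have $\nabla u=\nabla_xG/(-\partial_tG)$, and $\nabla_xG$ is bounded independently of $T$. This gives the Lipschitz bound. If $\langle\nabla u,d\rangle=0$, then implicit differentiation, the convexity of $V$ and \eqref{eq:Gt} give
\[
\langle\nabla^2u\,d,d\rangle=\frac{\langle\nabla_x^2G\,d,d\rangle}{-\partial_tG}\geq-\frac{\omega^2a\phi}{\varepsilon+a\phi}\|d\|^2\geq-\omega^2\|d\|^2.
\]

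\emph{(ii)} The equation $\nabla_xG=0$ forces $y=0$ and $|s|\leq s_0$. Then $V=0$, so $u=0$.

\emph{(iii)} The set $\{u<t\}=\{G(\cdot,t)<0\}$ is empty for $t\leq0$. It is convex for $t\geq T+1$, since then $a(t)=0$. Let $0<t<T+1$. Then $b(t)\leq2\delta$, so the set lies in $Z$. With each point $(s,y)$ it contains the segment to $(s,0)$. Its intersection with the $s$-axis is the interval $\{\psi<b(t)\}$, because $a(t)<b(t)$ and $\phi\psi=0$. Hence it is connected.

\emph{(iv)} Choose $y_0$ with $V(0,y_0)=b(1)$, and let $x_\pm=(\pm s_0,y_0)\in Z$. Then $u(x_\pm)=1$. At $z=(0,y_0)$,
\[
G(z,t)=\delta\phi(0)e^{-t}-\varepsilon(t-1)\qquad(1\leq t\leq T).
\]
For $t=T-2\log T$ this is at least $\varepsilon(\delta\phi(0)T^2-T)$, which is positive for large $T$. Thus $u(z)>T-2\log T$, and (iv) follows.
\end{proof}

\subsection{Consequences for the converse}

\begin{corollary}\label{cor:nomod}
For all $\rho,\mu,L>0$ there is a smooth $L$-Lipschitz function in $\F_\rho(C)$ which is not $\mu$-weakly quasi-convex and all of whose critical points are global minimizers.
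\end{corollary}

\begin{proof}
Take $T$ so large that the gap in Theorem \ref{thm:ex}(iv) exceeds $\mu D^2/8$. Place the origin in $Z$ and consider $\sigma^2f(\cdot/\sigma)$ for $\sigma\in(0,1]$. Condition $(H_\rho)$ and properties (ii) and (iii) persist, and the Lipschitz constant is at most $L$ for small $\sigma$. The weak quasi-convexity inequality fails at the midpoint of $\sigma x_-$ and $\sigma x_+$.
\end{proof}

\begin{corollary}\label{cor:low}
There is $\gamma(C)>0$ such that $E_p(C,\rho)\geq\gamma(C)\,p\rho$ for all $\rho>0$ and $1\leq p<\infty$. Moreover,
\[
\liminf_{L/\rho\to\infty}\frac{E_\infty(C,\rho,L)}{\rho\log(L/\rho)}\geq\frac{D^2}{2\pi^2}.
\]
\end{corollary}

\begin{proof}
Let $g$ be quasi-convex. If $f$ at the midpoint of a segment exceeds its values at both ends by at least $M$, then $|f-g|\geq M/2$ at one of these three points. The second assertion follows by taking $T=\log(L/(\kappa\rho))$ in Theorem \ref{thm:ex} and then letting $\ell\uparrow D$.

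For the first, take $\ell=D/2$. Translating $x_-,z,x_+$ by a common vector of norm less than $e^{-T}$ changes the gap by at most $2\kappa\rho$. After enlarging $T_0$, the balls of radius $e^{-T}$ about these points are disjoint subsets of $C$, and every translated gap is at least $\rho\ell^2T/(2\pi^2)$. Integration over the translations gives
\[
\|f-g\|_p\geq\frac{\rho\ell^2T}{4\pi^2}\left(\frac{e^{-nT}|B(0,1)|}{|C|}\right)^{1/p}.
\]
Now take $T=pT_0$.
\end{proof}

The following example explains why we assume connected sublevel sets.

\begin{example}\label{ex:conn}
Let $C=(-1,1)^2$ and $f_\rho(x)=mx_1-x_2^4$, where $m=\rho^{3/2}/11$. This function has no critical points. The directions orthogonal to its gradient are the multiples of $(4x_2^3,m)$, so $(H_\rho)$ reads
\[
12m^2x_2^2\leq\rho(16x_2^6+m^2).
\]
This is clear when $12x_2^2\leq\rho$. Otherwise $16\rho x_2^6\geq\rho^3x_2^2/9\geq12m^2x_2^2$. As $\rho\to0$, the functions $f_\rho$ converge uniformly to $-x_2^4$. The three-point argument above shows that $\dist_1(-x_2^4)>0$. Hence $\dist_1(f_\rho)$ does not tend to zero.
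\end{example}

\section{An optimal converse}\label{sec:up}

Throughout this section, $f\in\mathcal C^2(C)$ satisfies $(H_\rho)$.

\subsection{Straightening paths}
We use a polygonal curve shortening flow. The extra coordinate which keeps it from degenerating is a device of Altschuler and Grayson \cite{AG}.

\begin{lemma}\label{lem:str}
Let $x\neq y$ be joined by a path $\Gamma\subset\{f\leq t\}$ with $\diam\Gamma\leq R$, and put $\ell=\|y-x\|$. For all $\tau\geq0$ and $\eta>0$ there is a path $\Gamma'\subset\conv\Gamma$ from $x$ to $y$ such that
\[
\max_{\Gamma'}f\leq t+\rho\Big(\frac34R^2+\frac{\ell^2}{\pi^2}\tau\Big)+\eta,\qquad d_H(\Gamma',[x,y])\leq\frac\ell\pi e^{-\tau}+\eta.
\]
\end{lemma}

\begin{proof}
Parametrize $\Gamma$ by $\gamma:[0,1]\to C$. We may assume that the last coordinate of $\gamma$ is a nonconstant affine function. Indeed, we can regard $f$ as a function on $C\times(-1,1)$, treat the path $(\gamma(\xi),\delta\xi)$ with small $\delta>0$, and project the result. By Remark \ref{rem:scale}, we may then assume that $\ell=\pi$ and $x+y=0$. Let $s(p)$ be the coordinate of $p$ along the line through $x$ and $y$, and let $r(p)$ be its distance from that line.

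Fix $\rho'>\rho$, and take $h$ as in Lemma \ref{lem:local} for $K=\conv\Gamma$. Choose $N$ so that consecutive points $p_i=\gamma(i/N)$ are at distance at most $h$. Keep $p_0$ and $p_N$ fixed, and move the other vertices in time $\sigma\geq0$ according to
\[
\dot p_i=a_i(d_i^++d_i^-),\qquad d_i^\pm=p_{i\pm1}-p_i,\qquad a_i=\frac2{\|d_i^+\|^2+\|d_i^-\|^2}.
\]
The last coordinates are equally spaced and do not move. Thus the velocities are bounded and the solution exists for all time.

We repeatedly use the fact that the right derivative of a maximum of finitely many $\mathcal C^1$ functions is the largest derivative among those attaining the maximum. Applied to linear functions of the vertices, it shows that their convex hull decreases. With $a_0=a_N=0$, we have
\[
\dot d_i^+=a_{i+1}(d_{i+1}^+-d_i^+)+a_i(d_{i-1}^+-d_i^+),
\]
so $\max_i\|d_i^+\|^2$ does not increase and all sides stay of length at most $h$. If an interior vertex maximizes $f(p_i)$, Lemma \ref{lem:local} gives $\langle\nabla f(p_i),\dot p_i\rangle\leq\rho'$. Therefore
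\begin{equation}\label{eq:level}
\max_if(p_i(\sigma))\leq t+\rho'\sigma.
\end{equation}
Similarly, suppose that an interior vertex $p_i$ maximizes a smooth function $g$ among the vertices, and that $\nabla^2g\succeq\mu I$ on its two sides, where $\mu\in\R$. Then $\langle\nabla g(p_i),d_i^\pm\rangle\leq-\frac\mu2\|d_i^\pm\|^2$, and hence
\begin{equation}\label{eq:bar}
\langle\nabla g(p_i),\dot p_i\rangle\leq-\mu.
\end{equation}
We apply \eqref{eq:bar} three times. Below, $e$ is an arbitrary unit vector orthogonal to $y-x$.

First, initially $\|p_i\|^2\leq R^2-\pi^2/4$ by the parallelogram law. As long as $\max_i\|p_i\|^2$ exceeds $\pi^2/4$, it decreases at rate at least $2$. So $\|p_i\|\leq\pi/2$ from time $\sigma_1=R^2/2-\pi^2/4$ onward.

Second, let $g=\|p\|^2-\pi^2/4+\frac4\pi(\sigma-\sigma_1)\langle e,p\rangle$. It vanishes at $x$ and $y$, its Hessian is $2I$, and $\partial_\sigma g\leq2$ at the vertices. So $g\leq0$ at the vertices for $\sigma\geq\sigma_1$. At time $\sigma_2=\sigma_1+\pi^2/2\leq\frac34R^2$, they therefore satisfy
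\[
2\pi r\leq\pi^2/4-s^2\leq\pi\cos s.
\]
The last inequality holds because $\pi\cos s+s^2$ decreases on $[0,\pi/2]$.

Third, let $g=\langle e,p\rangle+r^2/2-\beta\cos s$, where $\beta=e^{-(\sigma-\sigma_2)}$. It vanishes at $x$ and $y$ and is nonpositive at the vertices at time $\sigma_2$. For $\sigma\geq\sigma_2$ we have $\partial_\sigma g=\beta\cos s$, while $\nabla^2g\succeq(\beta\cos s(p_i)-h)I$ on the sides at $p_i$. So $\max_ig(p_i)$ grows at rate at most $h$.

Let $\Gamma'$ be the polygon at time $\sigma_2+\tau$. It lies in the cylinder $\{|s|\leq\pi/2,\ r\leq e^{-\tau}+h\tau\}$ and meets each of its cross-sections. Hence $d_H(\Gamma',[x,y])\leq e^{-\tau}+h\tau$. By \eqref{eq:level}, $f\leq t+\rho'(\frac34R^2+\tau)+h\max_K\|\nabla f\|$ on $\Gamma'$. It remains to take $\rho'$ close to $\rho$ and then $h$ small.
\end{proof}

\begin{lemma}\label{lem:res}
Let $A\subset\{f\leq t\}$ be path-connected with $\diam A\leq R$. Let $Q\subset\conv A$ be nonempty and convex, and let $0<\theta\leq1/2$. There is a path-connected set $A'\supset A\cap Q$ in $C$ such that
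\[
d_H(A',Q)\leq\theta R\qquad\text{and}\qquad f\leq t+c\rho R^2\log(1/\theta)\ \text{ on }A'.
\]
If $B(z,r)\subset Q$ with $r>\theta R$, then $B(z,r-\theta R)\subset\conv A'$.
\end{lemma}

\begin{proof}
Put $\varepsilon=\theta R/(n+1)$. Suppose that $E$ lies in a path-connected subset of $\conv A$ on which $f\leq t'$. Form $E^*$ by adding, for each pair of distinct points of $E$, a path from Lemma \ref{lem:str} within Hausdorff distance $\varepsilon$ of their segment. Then $E^*\subset\conv A$ is path-connected, and $f\leq t'+c\rho R^2\log(1/\theta)$ on it.

Let $A_0=A$ and $A_{j+1}=A_j^*$. By induction, every convex combination of $j+1$ points of $A$ is within $j\varepsilon$ of a point of $A_j$. By Carath\'eodory's theorem, every point of $Q$ is within $n\varepsilon$ of a point of $A_n$. Let $E$ consist of the points of $A_n$ within $n\varepsilon$ of $Q$, and take $A'=E^*$. Since $Q$ is convex, $d_H(A',Q)\leq(n+1)\varepsilon$. The last assertion follows by comparing support functions.
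\end{proof}

\begin{remark}\label{rem:finite}
Let $f\in\F_\rho(C)$ and $x\in K_t$. Lemma \ref{lem:res} with $Q=\{x\}$ bounds the minimum of $f$ on a fixed small closed ball about $x$ by $t$ plus a constant independent of $t$. Hence $q(x)>-\infty$.
\end{remark}

Although straightening only approximates a segment, segments which point into the interior of the convex hull are captured exactly.

\begin{lemma}\label{lem:star}
There is $c_0=c_0(n)$ with the following property. If $A\subset\{f\leq t\}$ is path-connected and $B(0,1)\subset\conv A\subset B(0,n)$, then $f\leq t+c_0\rho$ on $B(0,1/2)$ and on $[0,x]$ for every $x\in A$.
\end{lemma}

\begin{proof}
Let $\delta=1/(16n)$. We first claim that, if $E\subset\{f\leq t'\}$ is path-connected, then
\begin{equation}\label{eq:fill}
\diam E\leq R,\quad B(z,\delta R)\subset\conv E\quad\Longrightarrow\quad f(z)\leq t'+c\rho R^2.
\end{equation}
Apply Lemma \ref{lem:res} with $Q=B(z,\delta R)$ and $\theta=\delta/2$. The new set has diameter at most $3\delta R\leq R/2$, and its hull contains $B(z,\delta R/2)$. So the hypothesis holds again with $R/2$, at the level $t'+c\rho R^2$. Iteration produces points converging to $z$ at levels at most $t'+c\rho R^2\sum_j4^{-j}$. This proves \eqref{eq:fill}, and the choice $E=A$, $R=4n$ gives the assertion about $B(0,1/2)$.

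Now fix $x\in A$, and put
\[
z_j=(1-2^{-j})x,\quad r_j=\tfrac12+2^{-j-1},\quad R_j=4n2^{-j},\quad Q_j=\conv\big(\{x\}\cup B(z_j,2^{-j}r_j)\big).
\]
We construct path-connected sets $A_j\ni x$ with $\diam A_j\leq R_j$ and $Q_j\subset\conv A_j$, starting from $A_0=A$. The set $Q=(x+Q_j)/2\subset Q_j$ contains $x$ and $B(z_{j+1},2^{-j-1}r_j)$, and has diameter at most $2^{-j-1}(n+1)$. Lemma \ref{lem:res}, applied to $A_j$ and $Q$ with $\theta R_j=2^{-j-1}(r_j-r_{j+1})=2^{-2j-3}$, gives $A_{j+1}$. This step raises the level by at most $c\rho(j+1)4^{-j}$, so $f\leq t+c\rho$ on every $A_j$. If $z\in[z_j,z_{j+1}]$, then $B(z,\delta R_j)=B(z,2^{-j-2})\subset Q_j$, and \eqref{eq:fill} applies.
\end{proof}

\subsection{Decay of the mean depth}
In this subsection we assume that $\rho=1$, that $B(0,1/2)\subset C$, and that $f\leq0$ on this ball. For $t\geq0$ and $p\in C\cap B(0,n)$, define the \emph{depth}
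\[
w_t(p)=\min\{a\geq0\mid f\leq t\text{ on }[0,p/(1+a)]\}.
\]
It lies in $[0,2n]$, is lower semicontinuous in $p$, and is nonincreasing in $t$. In particular, every upper bound on it persists at higher levels. We call a simplex \emph{admissible} if it lies in $C\cap B(0,n)$ and its vertices are linearly independent.

\begin{lemma}\label{lem:chord}
For $0<\theta<1$ there is $\Lambda=\Lambda(n,\theta)$ with the following property. Let $A>0$, and let $w_t\leq A$ on an admissible simplex $\Delta$ with vertices $p_i$. Then, for $t'=t+\Lambda(\diam\Delta+A)^2$ and every convex combination,
\[
w_{t'}\Big(\sum_i\lambda_ip_i\Big)\leq\sum_i\lambda_iw_t(p_i)+\theta A.
\]
\end{lemma}

\begin{proof}
We may assume that $A\leq2n$. It suffices to treat $\Delta=[p_0,p_1]$, since the general case follows by applying this one at most $n$ times with $\theta/n$. Let $\alpha$ be the affine function on $\Delta$ with $\alpha(p_i)=w_t(p_i)$. If $\alpha\equiv A$, there is nothing to prove. Otherwise
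\[
Q=\{p/(1+a)\mid p\in\Delta,\ \alpha(p)\leq a\leq A\}
\]
is a convex quadrilateral or triangle, of diameter at most $R=\diam\Delta+2nA$. The formula
\[
\zeta\Big(\frac p{1+a}\Big)=1-\frac{1+\alpha(p)}{1+a}=\frac{a-\alpha(p)}{1+a}
\]
defines an affine function on $Q$ with $0\leq\zeta\leq A$. At every relative boundary point of $Q$ with $\zeta>0$, either $a=A$ or $p$ is an endpoint of $\Delta$. In both cases $f\leq t$ there.

Fix $x_0\in Q$. The function
\[
\Phi(x)=f(x)+\|x-x_0\|^2+5R^2\log(\zeta(x)/A)
\]
attains its maximum on $Q\cap\{\zeta>0\}$. Suppose this happens at a relative interior point $x$, and take a unit vector $d$ parallel to $Q$ and orthogonal to $\nabla f(x)$. From $\partial_d\Phi(x)=0$ we get $|\partial_d\zeta|/\zeta\leq2/(5R)$. Then $(H_1)$ gives $\partial_d^2\Phi(x)\geq-1+2-4/5>0$, which is impossible. Hence $\Phi\leq t+R^2$.

If $\alpha(p)+\theta A\leq a\leq A$, then $\zeta\geq\theta A/(1+2n)$, so
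\[
f\Big(\frac p{1+a}\Big)\leq t+R^2\Big(1+5\log\frac{1+2n}\theta\Big).
\]
For $a\geq A$ the left side is at most $t$. This proves the lemma.
\end{proof}

Lemma \ref{lem:chord} contracts the maximum of the depth. The central step is to contract its mean, which may be far smaller than its maximum.

\begin{proposition}\label{pro:mean}
For $0<\theta<1$ there is $T=T(n,\theta)$ with the following property. If $t\geq0$ and $w_t$ vanishes at the vertices of an admissible simplex $F$, then
\[
\avg_Fw_{t+T}\leq\theta\avg_Fw_t.
\]
\end{proposition}

\begin{proof}
We use induction on $k=\dim F$, the case $k=0$ being trivial. Let $k\geq1$ and $m=\avg_Fw_t\leq2n$. We may assume that $m>0$. Let $x_0,\dots,x_k$ be the vertices and $b$ the barycenter of $F$. For $0\leq r\leq1$, put
\[
x_i(r)=(1-r)x_i+rb,\qquad F_r=\conv\{x_0(r),\dots,x_k(r)\},\qquad Y=\bigcup_i[x_i,b].
\]
Thus $F_r$ consists of the points of $F$ whose barycentric coordinates are all at least $r/(k+1)$.

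By the \emph{corners} of a $k$-simplex we mean its images under the homotheties of ratio $\varepsilon$ centered at its vertices. We fix $\varepsilon=\varepsilon(k)>0$ so small that any choice of one point from each corner spans a $k$-simplex containing the barycenter. This is possible by continuity and affine invariance. Put $M=2^{k+2}\varepsilon^{-k}$ and $A_r=Mmr^{-k}$.

\medskip
\textbf{Step 1.} We show that there is $T_1=T_1(n)$ such that
\begin{equation}\label{eq:step1}
w_{t+T_1}\leq A_r\ \text{ on }F_r\cup Y\qquad\text{for all }r\in\{1,\tfrac12,\tfrac14,\dots\}.
\end{equation}
Suppose that $w_{t'}\leq A_r$ on $F_r\cup Y$ for some $t'\geq t$ and some dyadic $r\leq1/2$. For $p\in F_{2r}$, the simplex $p+r(F-b)$ lies in $F_r$, has barycenter $p$, and has diameter at most $2nr$. Each of its corners occupies the fraction $(\varepsilon r)^k$ of $F$, and so contains a point at which
\[
w_{t'}\leq w_t\leq m(\varepsilon r)^{-k}=A_{2r}/4.
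\]
Apply Lemma \ref{lem:chord} to the simplex spanned by these points, with error $2^{-k-2}A_r=A_{2r}/4$. At the resulting level, the depth is at most $A_{2r}/2$ on $F_{2r}$. Next apply the lemma, with the same error, to the segments $[x_i,x_i(2r)]\subset Y$. They have length at most $4nr$ and cover $Y\setminus F_{2r}$. We conclude that the depth is at most $A_{2r}$ on $F_{2r}\cup Y$ at the level $t'+c(r+A_r)^2$.

The bound \eqref{eq:step1} is trivial when $A_r\geq2n$. If this covers $r=1$, we are done. Otherwise, start the iteration at the largest dyadic $r$ with $A_r\geq2n$, for which $A_r<2^{k+1}n$. At each step $r$ doubles and $A_r$ is at least halved. So the increments $c(r+A_r)^2$ have a sum bounded in terms of $n$ alone, which proves \eqref{eq:step1}.

\medskip
\textbf{Step 2.} We make the depth on $Y$ a small fraction of $m$. Let $r$ be the largest dyadic number with $r\leq\theta/(6M)$. By \eqref{eq:step1}, the depth on $Y$ is at most $A_1=Mm$. Lemma \ref{lem:chord} on $[x_i,b]$, with error $rMm$, reduces it to at most $2rMm$ on $[x_i,x_i(r)]$. The same lemma on $F_r$, with error $r^{k+1}A_r=rMm$, then reduces it to at most $3rMm$ on $F_r$. Hence, at a level $t_2=t+T_2(n,\theta)$,
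\[
w_{t_2}\leq v:=\theta m/2\qquad\text{on }Y.
\]

\textbf{Step 3.} Let $G$ be a facet of $F_{r'}$, where $0<r'<1$. Its vertices lie on $Y$. By the definition of the depth,
\[
w_s\Big(\frac p{1+v}\Big)=\frac{(w_s(p)-v)_+}{1+v}\qquad(s\geq0).
\]
So $w_{t_2}$ vanishes at the vertices of the admissible $(k-1)$-simplex $G/(1+v)$. The induction hypothesis gives $T_3=T_3(n,\theta)$ such that
\[
\avg_G(w_{t_2+T_3}-v)_+\leq\frac\theta2\avg_G(w_{t_2}-v)_+\leq\frac\theta2\avg_Gw_t.
\]
The uniform probability measure on $F$ is a mixture of the uniform probability measures on these facets $G$. Averaging yields $\avg_Fw_{t_2+T_3}\leq v+\theta m/2=\theta m$.
\end{proof}

\subsection{Exponential integrability}
We return to general $\rho$. The reduction to simplices in the next proof is modeled on the one used for the Brunn--Minkowski inequality in \cite{HST}.

\begin{proposition}\label{pro:vol}
If $\{f<t\}$ is nonempty and connected, then for all $T\geq0$,
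\begin{equation}\label{eq:vol}
|K_t\cap\{f>t+T\}|\leq c\,e^{-T/(c\rho D^2)}\,|K_t\cap\{f\geq t\}|.
\end{equation}
\end{proposition}

\begin{proof}
Let $\Psi$ be given by Lemma \ref{lem:John} for $K_t$, and put $S=\Psi^{-1}\{f<t\}$ and $K=\conv S$. The set $S$ is open and connected, hence path-connected. The linear part of $\Psi$ has norm at most $D$, because $\Psi(B(0,1))\subset C$. Thus
\[
\tilde f=\frac{f\circ\Psi-t}{\rho D^2}-c_0
\]
satisfies $(H_1)$. By Lemma \ref{lem:star}, $\tilde f\leq0$ on $B(0,1/2)$ and on $[0,x]$ for every $x\in S$. Let $w$ denote the depth for $\tilde f$. Then $w_0=0$ on $S$.

Let $F$ be an admissible $(n-1)$-simplex with vertices in $S$, and let $\hat F=\conv(\{0\}\cup F)$. For $p\in F$, no point $\lambda p$ with $1/(1+w_0(p))<\lambda\leq1$ lies in $S$. On the other hand, $\tilde f(\lambda p)\leq s$ when $0\leq\lambda\leq1/(1+w_s(p))$. Integration along rays gives, for $s\geq0$,
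\begin{align*}
|\hat F\setminus S|&\geq|\hat F|\avg_F\big(1-(1+w_0)^{-n}\big)\geq\frac{|\hat F|}{1+2n}\avg_Fw_0,\\
|\hat F\cap\{\tilde f>s\}|&\leq|\hat F|\avg_F\big(1-(1+w_s)^{-n}\big)\leq n|\hat F|\avg_Fw_s.
\end{align*}
Let $T_*=T(n,1/2)$ be as in Proposition \ref{pro:mean}. Applying that proposition $j$ times, we obtain
\begin{equation}\label{eq:cone}
|\hat F\cap\{\tilde f>jT_*\}|\leq n(1+2n)2^{-j}|\hat F\setminus S|.
\end{equation}
The set $K$ is an increasing union of polytopes which have their vertices in $S$ and the origin in their interior. Triangulating the facets of such a polytope without new vertices divides it into cones $\hat F$ as above. Hence \eqref{eq:cone} holds with $K$ in place of $\hat F$. This gives \eqref{eq:vol} for $T=(c_0+jT_*)\rho D^2$. The left side of \eqref{eq:vol} is nonincreasing in $T$ and at most $|K_t\cap\{f\geq t\}|$, so the remaining values follow by enlarging $c$.
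\end{proof}

\begin{theorem}\label{thm:main}
Let $f\in\F_\rho(C)$ have quasi-convex envelope $q$. Then, for all $T\geq0$ and $1\leq p<\infty$,
\[
|\{f-q>T\}|\leq c\,|C|\,e^{-T/(c\rho D^2)}\qquad\text{and}\qquad\|f-q\|_p\leq c\,p\,\rho D^2,
\]
where $c$ depends only on $n$.
\end{theorem}

\begin{proof}
Put $W(t)=|K_t\cap\{f\geq t\}|$. Choose $T'\leq c\rho D^2$ for which the factor in \eqref{eq:vol} is at most $1/2$. Then
\[
W(t)\leq|\{t\leq f\leq t+T'\}|+W(t)/2.
\]
By Tonelli's theorem, $\int_\R W(t)\,dt\leq2T'|C|$. Since $K_t=\{q<t\}$, another application of Tonelli's theorem and \eqref{eq:vol} gives
\[
\int_C(f-q-T)_+\,dx=\int_\R|K_t\cap\{f>t+T\}|\,dt\leq c\rho D^2|C|\,e^{-T/(c\rho D^2)}.
\]
The left side is at least $\rho D^2|\{f-q>T+\rho D^2\}|$. This proves the tail bound after enlarging $c$. Integrating it against $pT^{p-1}$ gives the bound on the norm.
\end{proof}

Combining Theorem \ref{thm:main} with Corollary \ref{cor:low}, we obtain the exact order of stability.

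\begin{corollary}\label{cor:Lp}
For all $\rho>0$ and $1\leq p<\infty$,
\[
\gamma(C)\,p\rho\leq E_p(C,\rho)\leq cD^2\,p\rho,
\]
whereas $E_\infty(C,\rho)=\infty$.
\end{corollary}

\subsection{Lipschitz functions}

\begin{theorem}\label{thm:Lip}
If $f\in\F_\rho(C)$ is $L$-Lipschitz, then
\begin{equation}\label{eq:Lip}
0\leq f-q\leq M_L:=2\rho D^2+\frac{\rho D^2}{\pi^2}\log\Big(1+\frac{\pi L}{\rho D}\Big).
\end{equation}
Moreover, for every $C$,
\[
\lim_{L/\rho\to\infty}\frac{E_\infty(C,\rho,L)}{\rho\log(L/\rho)}=\frac{D^2}{2\pi^2}.
\]
\end{theorem}

\begin{proof}
Let $x\in K_t$, and let $\Delta\ni x$ be a simplex with vertices in $\{f<t\}$. Put $\tau=\log(1+\pi L/(\rho D))$. By Lemma \ref{lem:str} and the Lipschitz bound, on the edges and vertices of $\Delta$ we have
\[
f\leq t+\frac34\rho D^2+\frac{\rho D^2}{\pi^2}\tau+\frac{LD}\pi e^{-\tau}\leq t+M_L-\rho D^2.
\]
As in \cite{LR}, the edges control the higher-dimensional faces. At each relative interior point of a face of dimension at least two, some unit vector parallel to the face is orthogonal to $\nabla f$. In that direction $f+\rho\|\cdot-x\|^2$ has second derivative at least $\rho$. So this function attains its maximum over $\Delta$ on an edge or at a vertex, and $f(x)\leq t+M_L$. Letting $t\downarrow q(x)$ proves \eqref{eq:Lip}.

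The quasi-convex function $q+M_L/2$ shows that $\dist_\infty(f)\leq M_L/2$. Corollary \ref{cor:low} supplies the matching lower bound.
\end{proof}

\section{Optimization consequences}\label{sec:opt}

Suppose that $f^*=\inf_Cf$ is finite, and let $S_\varepsilon=\{f\leq f^*+\varepsilon\}$ for $\varepsilon>0$. In \cite[Theorem 5.1]{DR}, weak quasi-convexity is characterized by the behavior of chords of these approximate solution sets. Our results control their whole convex hulls under the weaker local condition $(H_\rho)$, provided that the strict sublevel sets are connected.

\begin{corollary}
Let $f\in\F_\rho(C)$ be bounded below. Then
\[
\int_0^\infty|(\conv S_\varepsilon)\setminus S_\varepsilon|\,d\varepsilon\leq c\rho D^2|C|.
\]
If $f$ is also $L$-Lipschitz, then $\conv S_\varepsilon\subset S_{\varepsilon+M_L}$ for every $\varepsilon>0$.
\end{corollary}

\begin{proof}
If $x\in(\conv S_\varepsilon)\setminus S_\varepsilon$, then $q(x)\leq f^*+\varepsilon<f(x)$. Hence the integral is at most $\int_C(f-q)$, and Theorem \ref{thm:main} applies. The inclusion follows from \eqref{eq:Lip}.
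\end{proof}

\section{Conclusion}\label{sec:end}
The second-order condition of Dey and Reich has no converse with an adjusted modulus. For functions with connected strict sublevel sets on a bounded convex domain, it does force closeness to a quasi-convex function. The worst-case distance has order $p\rho$ in $L^p$. In the uniform norm it is unbounded in general, and has order $\rho\log(L/\rho)$ for $L$-Lipschitz functions as $L/\rho\to\infty$. We have not determined whether the constant in Theorem \ref{thm:main} must depend on the dimension.

\end{document}
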